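# A COUPLING PROOF OF THE STATIONARY MALA DIFFUSION LIMIT ON HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Pillai–Stuart–Thiéry diffusion limit for the Metropolis adjusted Langevin algorithm started at stationarity. The target is a change of measure from a Gaussian law on a Hilbert space, with a potential that is bounded below and has a Lipschitz gradient. Resampling one component of the proposal noise couples the algorithm to an Euler scheme whose moves are accepted by independent coin tosses. No martingale central limit theorem is needed.

## 1. Introduction

Discussing the many Markov chain Monte Carlo methods now available, Dobson, Sanz-Serna and Zygalakis [DSZ26] write:

> "A criterion to choose between all the different algorithms is to study how their parameters have to be varied as the dimensionality of the target increases."

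For the Metropolis Adjusted Langevin Algorithm (MALA), a basic result of this kind is Theorem 4.3 of Thiéry's report [Thi], proved in full by Pillai, Stuart and Thiéry [PST12]. The target is a $d$-dimensional approximation of a measure $\pi\propto e^{-\Psi}\pi_0$ on a Hilbert space, where $\pi_0$ is Gaussian and $\Psi$ is bounded below with bounded second derivative. The chain is started at stationarity, with step size $\ell d^{-1/3}$. After time is accelerated by $d^{1/3}$, the whole chain converges to a Hilbert space valued Langevin diffusion.

The report explains this limit by an analogy. If the moves of an Euler scheme were accepted by independent coin tosses, the rejections would only slow down its clock. The actual decisions depend on both the position and the noise, and [Thi, Section 4.4] identifies this dependence as the main obstacle.

In this note we turn the analogy into a proof. In coordinates where the Gaussian reference measure is standard, two facts suffice:

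- to leading order, the acceptance ratio sees only the **radial component** of the noise. Resampling this component changes the noise very little in the norm of the state space, and it produces coins that are exactly independent of the resampled noise;
- the next term of the ratio is an **even function** of the resampled noise, so it creates no drift.

We obtain the full theorem, under slightly weaker assumptions than the original ones.

**1.1. Notations.** We write $a\lesssim b$ if $a\leqslant Kb$ for a constant $K$ that depends neither on the dimension $d$ nor on the points involved. For real random variables $R=R^d$ and numbers $\epsilon=\epsilon_d>0$,
$$R=\mathcal O(\epsilon)\qquad\text{means}\qquad \sup_d\ \mathbb E\,|R/\epsilon|^p<\infty\quad\text{for every }p\geqslant1 .$$
By the Cauchy–Schwarz inequality, $\mathcal O(\epsilon)\,\mathcal O(\epsilon')=\mathcal O(\epsilon\epsilon')$. Weak convergence is denoted by $\Rightarrow$.

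## 2. Diffusion limits, a brief review

Optimal scaling through diffusion limits goes back to [RGG97] for random walk proposals and to [RR98] for Langevin proposals. Both papers follow one coordinate of a product target. Hilbert space valued limits for changes of measure from a Gaussian were obtained in [MPS12] for the random walk and in [PST12] for MALA.

The proof of [PST12] is the only complete one that we know for the MALA theorem, and its extension to proximal proposals [Pil22] follows the same route. Other approaches address different statements. The Dirichlet form method of [ZBK17] treats random walk proposals, while [DSZ26] gives a simple derivation of acceptance rates and jumping distances for product targets.

The argument of [PST12] has five parts:

(a) an expansion of the acceptance ratio;

(b) an asymptotic independence estimate, and the approximation of the drift;

(c) the approximation of the conditional covariance of the martingale part;

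(d) an invariance principle for that martingale, jointly with the initial condition, based on Berger's theorem for Hilbert space valued martingales [Ber86];

(e) the continuity of the Itô map.

We keep (a) and (e), and give their proofs. Part (b) becomes a short parity argument. Part (c) disappears, as no covariance of the chain is computed. Part (d) is replaced by the law of large numbers for coin tosses: our driving noise is a Brownian motion read at independent random times, and it is independent of the initial condition by construction. Apart from basic facts on Gaussian measures and weak convergence, the only other tools are the inequalities of Doob and Gronwall.

Several ingredients are borrowed. Lemma 3.5 is a version of [PST12, Lemma 4.4], and it starts from a standard identity for the MALA ratio (see for instance [Ebe14]). The use of the Itô map follows [MPS12, PST12]. Reducing the acceptance ratio to a few scalar statistics is familiar for targets with rotational symmetry [SR09, SG26]. The resampling formula (3.7) is the one used by Papp and Sherlock [PS22], in the gradient direction, to synchronize the decisions of two random walk Metropolis chains. Our contribution is to use it to separate the decisions of a single chain from its noise, and to show by parity that the accumulated error vanishes.

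## 3. The diffusion limit for Langevin proposals

**3.1. Preliminaries.** Let $\mathcal H$ be a separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$, norm $|\cdot|$ and orthonormal basis $\{\phi_j\}_{j\geqslant1}$. Let $C\phi_j=\lambda_j^2\phi_j$ with $\lambda_j>0$, and $\pi_0=\mathrm N(0,C)$. For $s\in\mathbb R$, the space $\mathcal H^s$ has norm
$$\|x\|_s^2=\sum_j j^{2s}\langle x,\phi_j\rangle^2 ,$$
and $\mathcal H^{-s}$ is identified with its dual through $\langle\cdot,\cdot\rangle$.

Let $P^d$ be the orthogonal projection onto $X^d=\mathrm{span}\{\phi_1,\dots,\phi_d\}$, and let $\pi_0^d$ be the image of $\pi_0$ under $P^d$. The target and its approximation on $X^d$ are the probability measures
$$\pi(dx)\propto e^{-\Psi(x)}\,\pi_0(dx),\qquad \pi^d(dx)\propto e^{-\Psi(x)}\,\pi_0^d(dx).$$

**3.2. Assumptions on $C$ and $\Psi$.**

**Assumptions 3.1.** *There is $s\geqslant0$ such that:*

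(1) $\sum_j j^{2s}\lambda_j^2<\infty$;

(2) *$\Psi:\mathcal H^s\to\mathbb R$ is bounded below and differentiable, and $\nabla\Psi:\mathcal H^s\to\mathcal H^{-s}$ is Lipschitz.*

**Remark 3.2.** These conditions follow from Assumptions 4.1 of [Thi]. There $\lambda_j\asymp j^{-\kappa}$ with $s<\kappa-\frac12$, which gives (1). The lower bound on $\Psi$ and the bound on $\partial^2\Psi$ give (2).

We record three consequences.

First, by (1), the measure $\pi_0$ is Gaussian on $\mathcal H^s$, so $\|x\|_s$ has moments of all orders under $\pi_0$. Likewise, a Brownian motion with covariance $C$ has continuous paths in $\mathcal H^s$.

Second, the numbers $\rho_d=\sup_{j>d}j^{2s}\lambda_j^2$ are finite and tend to $0$. Comparing coefficients gives
$$|C^{1/2}f|^2\leqslant\rho_0\|f\|_{-s}^2,\qquad \|Cf\|_s\leqslant\rho_0\|f\|_{-s},\qquad \|(I-P^d)Cf\|_s\leqslant\rho_d\|f\|_{-s}.$$
By (2) we have $\|\nabla\Psi(x)\|_{-s}\lesssim1+\|x\|_s$. Hence the drift $\mu(x)=-\big(x+C\nabla\Psi(x)\big)$ is Lipschitz on $\mathcal H^s$, and
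$$\|\mu(x)-P^d\mu(x)\|_s\lesssim\rho_d\,(1+\|x\|_s),\qquad x\in X^d. \tag{3.1}$$

Third, for bounded continuous $\varphi:\mathcal H^s\to\mathbb R$, dominated convergence gives
$$\int\varphi(P^dx)\,e^{-\Psi(P^dx)}\,\pi_0(dx)\longrightarrow\int\varphi(x)\, e^{-\Psi(x)}\,\pi_0(dx).$$
The case $\varphi=1$ shows that the normalizing integrals stay away from $0$. Since $e^{-\Psi}$ is bounded, there is a constant $K$ independent of $d$ such that
$$\pi^d\leqslant K\pi_0^d,\qquad\text{and}\qquad \pi^d\Rightarrow\pi\ \text{ in }\mathcal H^s. \tag{3.2}$$

**3.3. Algorithm description and main theorem.** Fix $\ell>0$ and put
$$\Delta t=d^{-1/3},\qquad \delta=\ell\,\Delta t,\qquad\text{so that}\qquad \delta^3d=\ell^3 .$$
From $x\in X^d$, MALA proposes
$$y=x+\delta\,P^d\mu(x)+\sqrt{2\delta}\;C^{1/2}\xi, \tag{3.3}$$
where $\xi$ is a standard Gaussian vector of $X^d$. Let $q(x,y)$ be the density of this proposal. The move is accepted with probability $F(Q)$, where
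$$Q=\log\frac{\pi^d(y)\,q(y,x)}{\pi^d(x)\,q(x,y)},\qquad F(t)=1\wedge e^t .$$
The function $F$ is $1$-Lipschitz. The resulting chain $\{x^d(k)\}_{k\geqslant0}$ leaves $\pi^d$ invariant.

The *interpolate* of a sequence $\{a(k)\}_{k\geqslant0}$ is the path that equals $a(k)$ at time $k\Delta t$ and is linear in between. Let $z^d$ be the interpolate of $x^d$. Finally, set
$$\alpha=\alpha(\ell)=\mathbb E\,F(Z_\ell),\qquad Z_\ell\sim\mathrm N\Big(-\frac{\ell^3}4,\frac{\ell^3}2\Big),\qquad h=h(\ell)=\ell\,\alpha(\ell). \tag{3.4}$$

**Theorem 3.3.** *Let Assumptions 3.1 hold and let $x^d(0)\sim\pi^d$. For every $T>0$, the processes $z^d$ converge weakly in $\mathcal C([0,T];\mathcal H^s)$ to the solution of*
$$dz=-h(\ell)\big(z+C\nabla\Psi(z)\big)\,dt+\sqrt{2h(\ell)}\,dW,\qquad z(0)\sim\pi, \tag{3.5}$$
*where $W$ is a Brownian motion with covariance $C$, independent of $z(0)$. The mean acceptance probability converges to $\alpha(\ell)$.*

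Equation (3.5) is solved path by path. Since $\mu$ is Lipschitz, Picard iteration shows that for each $f\in\mathcal C([0,T];\mathcal H^s)$ the equation
$$z(t)=f(t)+h\int_0^t\mu(z(\tau))\,d\tau \tag{3.6}$$
has a unique continuous solution $z=\Theta(f)$. By Gronwall's inequality, the Itô map $\Theta$ is Lipschitz for the supremum norm. The solution of (3.5) is $\Theta\big(z(0)+\sqrt{2h}\,W\big)$.

**Remark 3.4.** With $\Phi$ the standard normal distribution function, $\alpha(\ell)=2\Phi\big(-\sqrt{\ell^3/8}\big)$. As in [RR98, PST12], the speed $h(\ell)$ is largest when $\alpha(\ell)=0.574$, to three decimal places.

**3.4. Proof of the theorem.** The proof has five steps.

**(1) The coupling.** Take $x^d(0)\sim\pi^d$ and three i.i.d. sequences, independent of each other and of $x^d(0)$:
$$\zeta(k)\ \text{standard Gaussian in }X^d,\qquad \eta(k)\sim\mathrm N(0,1),\qquad U(k)\sim\mathrm{Uniform}(0,1).$$
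The same sequences $\eta$ and $U$ are used for every $d$. Let $\mathbb E_k$ denote conditional expectation given the past, that is, given $x^d(0)$ and the variables of index less than $k$. We drop the index $k$ when discussing a single step.

At the position $x=x^d(k)$, put $u=C^{-1/2}x$ and $\hat u=u/|u|$, with $\hat u=\phi_1$ if $u=0$. Define
$$\xi=\zeta+\big(\eta-\langle\zeta,\hat u\rangle\big)\,\hat u. \tag{3.7}$$
Thus $\xi$ has component $\eta$ along $\hat u$ and agrees with $\zeta$ in the orthogonal directions. Given the past, it is a standard Gaussian vector of $X^d$, independent of $U$. Use this $\xi$ in (3.3) and set
$$x^d(k+1)=x+\gamma\,(y-x),\qquad \gamma=1_{\{U<F(Q)\}}.$$
This is the stationary MALA chain. In particular, the law of $(x,\zeta,\eta,U)$ does not depend on $k$.

We compare the decision $\gamma$ with the coin
$$\beta=1_{\{U<F(Z)\}},\qquad Z=-\frac{\ell^3}4-\sqrt{\frac{\ell^3}2}\;\eta .$$
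The coin depends only on $(\eta,U)$. Therefore *the $\beta(k)$ are i.i.d. Bernoulli variables of mean $\alpha$, independent of $x^d(0)$ and of the whole sequence $\zeta$.*

By (3.2), any moment bound may be checked under $x\sim\pi_0^d$, that is, for a standard Gaussian $u$. The moments of $\pi_0$ and of the chi-square distribution then give
$$\|x\|_s,\ \|C^{1/2}\zeta\|_s,\ \|C^{1/2}\xi\|_s=\mathcal O(1),\qquad |u|^2,\ |\zeta|^2=d+\mathcal O(\sqrt d). \tag{3.8}$$
It follows that $\|y-x\|_s=\mathcal O(\sqrt\delta)$ and $\|y\|_s=\mathcal O(1)$. Also $|u|=\sqrt d+\mathcal O(1)$, because $\big||u|-\sqrt d\big|\leqslant\big||u|^2-d\big|/\sqrt d$.

For a standard Gaussian $u$, symmetry gives $\mathbb E\langle\hat u,\phi_j\rangle^2=1/d$ for $j\leqslant d$. Since $\eta-\langle\zeta,\hat u\rangle$ is $\mathrm N(0,2)$ given $x$, the cost of the resampling is
$$\mathbb E\|C^{1/2}(\xi-\zeta)\|_s^2=2\,\mathbb E\|C^{1/2}\hat u\|_s^2\leqslant\frac{2K}d\sum_j j^{2s}\lambda_j^2\lesssim\delta^3. \tag{3.9}$$

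**(2) The acceptance ratio.**

**Lemma 3.5.** *Let $S=\frac{\delta^2}2\big(|u|^2-|\zeta|^2\big)$. Then $S=\mathcal O(\sqrt\delta)$ and*
$$Q=Z+S+\mathcal O(\delta).$$

*Proof.* The bound on $S$ follows from (3.8) and $\delta^2\sqrt d=\ell^{3/2}\sqrt\delta$.

The ratio $Q$ is unchanged by a linear change of coordinates. In the coordinate $u$, the target has density proportional to $e^{-V}$, where
$$V(u)=\tfrac12|u|^2+\Psi(C^{1/2}u),\qquad \nabla V(u)=u+g(u),\qquad g(u)=P^dC^{1/2}\nabla\Psi(C^{1/2}u).$$
The proposal is $v=C^{-1/2}y=u-\delta\nabla V(u)+\sqrt{2\delta}\,\xi$. Hence
$$\begin{aligned}
Q&=V(u)-V(v)-\frac1{4\delta}\Big(|u-v+\delta\nabla V(v)|^2-|v-u+\delta\nabla V(u)|^2\Big)\\
&=\Big\{V(u)-V(v)+\tfrac12\big\langle v-u,\nabla V(u)+\nabla V(v)\big\rangle\Big\}+\frac\delta4\Big(|\nabla V(u)|^2-|\nabla V(v)|^2\Big).
\end{aligned}$$
The quadratic part of $V$ cancels inside the braces, leaving
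$$\Psi(x)-\Psi(y)+\tfrac12\big\langle y-x,\nabla\Psi(x)+\nabla\Psi(y)\big\rangle .$$
Since $\nabla\Psi$ is Lipschitz, this is at most a constant times $\|y-x\|_s^2=\mathcal O(\delta)$ in absolute value.

Next, for $a,b\in\{u,v\}$, the vectors $C^{1/2}a$ and $C^{1/2}b$ belong to $\{x,y\}$. Therefore
$$|g(a)|\lesssim\|\nabla\Psi(C^{1/2}a)\|_{-s}=\mathcal O(1),\qquad \langle b,g(a)\rangle=\big\langle C^{1/2}b,\nabla\Psi(C^{1/2}a)\big\rangle=\mathcal O(1).$$
Expanding the squares gives
$$|\nabla V(u)|^2=|u|^2+\mathcal O(1),\qquad |\nabla V(v)|^2=|v|^2+\mathcal O(1)=|v+\delta g(u)|^2+\mathcal O(1).$$
Since $v+\delta g(u)=(1-\delta)u+\sqrt{2\delta}\,\xi$, we obtain
$$Q=-\frac{\delta^3}4|u|^2-(1-\delta)\sqrt{\frac{\delta^3}2}\,\langle u,\xi\rangle+\frac{\delta^2}2\big(|u|^2-|\xi|^2\big)+\mathcal O(\delta).$$
By (3.7), $\langle u,\xi\rangle=|u|\,\eta$. Moreover, $\delta^3|u|^2=\ell^3+\mathcal O(\delta^{3/2})$ and $\delta^{3/2}|u|=\ell^{3/2}+\mathcal O(\delta^{3/2})$. So the first two terms add up to $Z+\mathcal O(\delta)$. The third is $S+\mathcal O(\delta^2)$, because $|\xi|^2-|\zeta|^2=\eta^2-\langle\zeta,\hat u\rangle^2=\mathcal O(1)$. ∎

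As $F$ is $1$-Lipschitz, the lemma gives
$$F(Q)-F(Z)=\mathcal O(\sqrt\delta),\qquad F(Q)-F(Z+S)=\mathcal O(\delta). \tag{3.10}$$
In particular $\mathbb E\,F(Q)\to\alpha$, which is the last assertion of the theorem.

**(3) The error in one step.** Define $r=r(k)$ by
$$x^d(k+1)-x^d(k)=h\,\mu(x)\,\Delta t+\sqrt{2\delta}\;\beta\,C^{1/2}\zeta+r. \tag{3.11}$$

**Lemma 3.6.** *As $d\to\infty$, we have $\mathbb E\|r\|_s^2=o(\delta)$ and $\mathbb E\|\mathbb E_k r\|_s=o(\delta)$.*

*Proof.* Since $h\Delta t=\alpha\delta$, we can write $r=r_1+r_2+r_3$ with
$$r_1=\delta\big(\gamma P^d\mu(x)-\alpha\mu(x)\big),\qquad r_2=\sqrt{2\delta}\,\gamma\,C^{1/2}(\xi-\zeta),\qquad r_3=\sqrt{2\delta}\,(\gamma-\beta)\,C^{1/2}\zeta .$$
We prove both bounds for each term. Integrating over $U$ alone turns $\gamma-\beta$ into $F(Q)-F(Z)$, and $(\gamma-\beta)^2$ into $|F(Q)-F(Z)|$.

*The term $r_1$.* By (3.8), $\mathbb E\|r_1\|_s^2\lesssim\delta^2$. Since $\mathbb E_k\beta=\alpha$,
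$$\mathbb E_kr_1=\delta\,\mathbb E_k\big[F(Q)-F(Z)\big]\,P^d\mu(x)+\alpha\delta\,\big(P^d\mu(x)-\mu(x)\big).$$
By (3.10) and (3.1), $\mathbb E\|\mathbb E_kr_1\|_s\lesssim\delta\,(\sqrt\delta+\rho_d)$.

*The term $r_2$.* By (3.9), $\mathbb E\|r_2\|_s^2\lesssim\delta^4$. Hence also $\mathbb E\|\mathbb E_kr_2\|_s\lesssim\delta^2$.

*The term $r_3$.* By (3.8) and (3.10),
$$\mathbb E\|r_3\|_s^2=2\delta\,\mathbb E\Big[|F(Q)-F(Z)|\;\|C^{1/2}\zeta\|_s^2\Big]\lesssim\delta^{3/2}.$$
For the conditional mean we use parity. For fixed $x$ and $\eta$, the quantity $F(Z+S)-F(Z)$ is an even function of $\zeta$, while $C^{1/2}\zeta$ is odd. Since $\zeta$ is symmetric and independent of $\eta$ and of the past, their product has conditional mean zero. Thus
$$\mathbb E_kr_3=\sqrt{2\delta}\;\mathbb E_k\Big[\big(F(Q)-F(Z+S)\big)\,C^{1/2}\zeta\Big].$$
The second estimate in (3.10) gives $\mathbb E\|\mathbb E_kr_3\|_s\lesssim\delta^{3/2}$. ∎

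**(4) The noise.** Let $n=\lceil T/\Delta t\rceil$, so that $n\delta\leqslant L:=\ell(T+1)$. Let $w^d$ be the interpolate of the sums
$$\sqrt{2\delta}\sum_{k<m}\beta(k)\,C^{1/2}\zeta(k),\qquad m\geqslant0 .$$

**Lemma 3.7.** *We have $w^d\Rightarrow\sqrt{2h}\,W$ in $\mathcal C([0,T];\mathcal H^s)$.*

*Proof.* Take $W$ independent of the coins, and put $t_m=\delta\sum_{k<m}\beta(k)$. Given the coins, the sums above and the sequence $\sqrt2\,P^dW(t_m)$ both have independent centred Gaussian increments with covariances $2\delta\beta(k)P^dC$. So $w^d$ has the law of the interpolate $\tilde w^d$ of $\sqrt2\,P^dW(t_m)$.

By the strong law of large numbers, almost surely
$$\epsilon_d:=h\Delta t+\max_{m\leqslant n}|t_m-hm\Delta t|\;\leqslant\; h\Delta t+\frac Ln\max_{m\leqslant n}\Big|\sum_{k<m}(\beta(k)-\alpha)\Big|\longrightarrow0 .$$
If $m<n$ and $t\in[m\Delta t,(m+1)\Delta t]$, both $t_m$ and $t_{m+1}$ lie within $\epsilon_d$ of $ht$. Hence
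$$\frac1{\sqrt2}\sup_{t\leqslant T}\big\|\tilde w^d(t)-\sqrt2\,W(ht)\big\|_s\leqslant\sup_{t\leqslant L}\|(I-P^d)W(t)\|_s+\sup_{\substack{t,t'\leqslant L\\|t-t'|\leqslant\epsilon_d}}\|W(t)-W(t')\|_s .$$
Almost surely, the first term tends to $0$ by Dini's theorem, and the second by uniform continuity. Finally, $\sqrt2\,W(h\,\cdot)$ has the law of $\sqrt{2h}\,W$. ∎

**(5) Conclusion.** Let $R^d$ be the interpolate of the sums $\sum_{k<m}r(k)$. The variables $r(k)-\mathbb E_kr(k)$ are martingale differences in the Hilbert space $\mathcal H^s$, so they are orthogonal. Doob's $L^2$ inequality, Lemma 3.6 and $n\delta\leqslant L$ give
$$\mathbb E\sup_{t\leqslant T}\|R^d(t)\|_s\leqslant n\,\mathbb E\|\mathbb E_kr\|_s+2\big(n\,\mathbb E\|r\|_s^2\big)^{1/2}\longrightarrow0 .$$
Summing (3.11) and comparing with (3.6) shows that
$$z^d=\Theta\big(x^d(0)+w^d+R^d+D^d\big),$$
where
$$D^d(t)=h\int_0^t\Big[\mu\big(x^d(\lfloor\tau/\Delta t\rfloor)\big)-\mu\big(z^d(\tau)\big)\Big]\,d\tau .$$
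Since $\mu$ is Lipschitz and the chain is stationary,
$$\mathbb E\sup_{t\leqslant T}\|D^d(t)\|_s\lesssim\mathbb E\|y-x\|_s\lesssim\sqrt\delta .$$

By construction, $x^d(0)$ and $w^d$ are independent. So (3.2), Lemma 3.7 and Slutsky's lemma give
$$x^d(0)+w^d+R^d+D^d\ \Rightarrow\ z(0)+\sqrt{2h}\,W,$$
with $z(0)\sim\pi$ independent of $W$. As $\Theta$ is continuous, $z^d\Rightarrow\Theta\big(z(0)+\sqrt{2h}\,W\big)$, which is the solution of (3.5). This proves Theorem 3.3. ∎
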